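# Learning Mean-Field Equations from Coarse and Noisy Histograms at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messenger and Bortz proved that weak-form least squares (WSINDy) recovers the coefficients of an interacting particle system with error $O(N^{-1/2}+h+\Delta t^\eta)$. Here $N$ is the number of particles, $h$ the histogram bin width, $\Delta t$ the sampling interval and $\eta$ the Hölder exponent of the paths. We show that under nondegenerate diffusion the same histograms determine the coefficients far more accurately. We alternate their regression with a nudged reconstruction of the density. For forces of linear growth, which may be discontinuous, the error is $O(N^{-1/2}+e^{-c/(h^2+\Delta t)})$. The optimal rate $N^{-1/2}$ therefore needs only $O(\log N)$ frames and bins of width of order $(\log N)^{-1/2}$. We also treat simultaneous intrinsic and extrinsic noise, which they left open. For Gaussian measurement errors of any fixed known variance the rate stays polynomial, and it is $N^{-1/2}$ once $\Delta t$ is below a suitable power of $N$. In the parametric regime we prove asymptotic equivalence with WSINDy applied to exact, continuously observed positions. Without diffusion, no estimator can improve the order $h$.

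## 1. Problem Statement

Let $N$ particles in $\mathbb R^d$ start independently from an unknown law $\mu_0$ and evolve on $[0,T]$ by

$$dX^{(i)}_t=-\big(\nabla K^\star*\mu^N_t+\nabla V^\star\big)(X^{(i)}_t)\,dt+\sigma^\star(X^{(i)}_t)\,dB^{(i)}_t,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^{(i)}_t},\tag{1}$$

with independent $d$-dimensional Brownian motions $B^{(i)}$. Put $A^\star=\frac12\sigma^\star(\sigma^\star)^T$.

At the times $t_\ell=\ell\Delta t$, where $0\le\ell\le L=T/\Delta t$, the positions are perturbed to $Y^{(i)}_\ell=X^{(i)}_{t_\ell}+\varepsilon^{(i)}_\ell$. The errors are i.i.d. $\mathcal N(0,\epsilon^2I_d)$ and independent of the particles, and $\epsilon\ge0$ is known. Tile $\mathbb R^d$ by cubes of side $h$ centered on $h\mathbb Z^d$, and let $[y]$ be the center of the cube containing $y$. We observe only the histograms

$$U_\ell=\frac1N\sum_{i=1}^N\delta_{[Y^{(i)}_\ell]}.$$

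A *library* is a finite family of triples $(K_j,V_j,A_j)_{j\le J}$, with $A_j$ symmetric-matrix valued. For $w\in\mathbb R^J$ write $(K_w,V_w,A_w)=\sum_jw_j(K_j,V_j,A_j)$. We fix Borel versions of the gradients and extend them linearly in $w$.

**(P)** Given that $(K^\star,V^\star,A^\star)=(K_{w^\star},V_{w^\star},A_{w^\star})$, estimate $w^\star$ from the histograms of one experiment.

## 2. Background

Messenger and Bortz [16] insert the histograms into the weak form of the mean-field equation and solve the resulting linear system. For $\epsilon=0$ and locally Lipschitz forces, their main theorem gives

$$\mathbb E\|\widehat w-w^\star\|_1\le C\big(N^{-1/2}+h+\Delta t^\eta\big).\tag{2}$$

Brownian paths have $\eta<1/2$. To reach the rate $N^{-1/2}$, this bound thus asks for $h\lesssim N^{-1/2}$ and more than order $N$ frames. Discontinuous forces and measurement noise appear in their experiments but lie outside the theorem.

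Later work has refined parts of (2). Inoue and Kalise [10] use unbinned positions. For a Lipschitz kernel and known constant diffusivity, they obtain an error of order $N^{-1/2}+\epsilon$, plus a power of $\Delta t$ and a pair-sampling term. Their noise model is more general than ours, but their bound does not vanish at fixed $\epsilon$. Wei and Lu [22] use exact unlabeled positions from many experiments and obtain a bias $O(\Delta t^2)$. Inference from labeled paths is studied in, for example, [1, 7].

The bias caused by Gaussian noise can be computed explicitly for polynomial and trigonometric libraries. This is used in [17] for deterministic equations and in [19] for one long SDE trajectory. It does not apply to a force such as $\operatorname{sign}x$, and Gaussian deconvolution of a density of finite smoothness converges only logarithmically [8].

We avoid that obstruction by letting the equation supply the fine scales. The tool is the nudging method of Azouani, Olson and Titi [2], in the discrete-time form of Foias, Mondaini and Titi [9]; see [3] for noisy data. The idea of alternating nudging with parameter updates comes from [6, 14, 15, 18], and the relaxation least-squares scheme of [15, 18] is the closest precedent for our iteration. Nudging of mean-field particle dynamics is studied in [13]. We also use a standard deconvolution kernel [20]. To our knowledge, the rates below are new.

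### 2.1. Contributions

We state the results here for forces of linear growth. Theorem 4.1 also allows local forces of polynomial growth.

1. For $\epsilon=0$, the term $h+\Delta t^\eta$ in (2) is replaced by $e^{-c/(h^2+\Delta t)}$, in every moment. The forces need not be continuous.
2. For any fixed $\epsilon>0$, the only additional term is $(\Delta t\log N/N)^{\theta/2}$, where $\theta=c/(c+2d\epsilon^2)$.
3. Under explicit conditions on $h$ and $\Delta t$, the estimator is asymptotically normal, with the same covariance as WSINDy on exact continuous data.

These gains have a price. The estimator solves a parabolic equation at each iteration. We also require ellipticity, a Gaussian moment for $\mu_0$, and at most linear growth of $\nabla K^\star$, none of which is assumed in [16]. On the other hand, the almost sure bounds assumed there on the Hölder constants and on the inverse design matrix are not needed.

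### 2.2. Paper Organization

Section 3 collects the mean-field facts we need. Section 4 defines the estimator and proves the error bounds. Section 5 gives examples and lower bounds, and Section 6 lists open questions.

## 3. Review of mean-field theory

Write $\omega(x)=(1+|x|^2)^{1/2}$. We use the inequality $\omega(x+y)\le\sqrt2\,\omega(x)\omega(y)$ throughout.

**Assumptions 1.** Fix $p\ge1$ and $\Lambda\ge1$.

- **(I)** $\int e^{\alpha_0|x|^2}d\mu_0<\infty$ for some $\alpha_0\in(0,1]$.
- **(II)** For all $x,y$,
$$|\nabla K^\star(x)-\nabla K^\star(y)|\le C(1+|x-y|),\quad |\nabla V^\star(x)|\le C\omega(x)^p,\quad x\cdot\nabla V^\star(x)\ge-C\omega(x)^2.$$
- **(III)** $\sigma^\star$ is Lipschitz and $\Lambda^{-1}I_d\le A^\star\le\Lambda I_d$.

An SDE with such a diffusion coefficient and a locally bounded drift $\beta$ satisfying $x\cdot\beta\le C\omega^2$ is weakly well posed and does not explode [21]. This applies to (1).

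The McKean–Vlasov process $X_t$ solves (1) with $\mu^N_t$ replaced by its own law $\mu_t$. In divergence form,

$$\partial_t\mu=\nabla\cdot(A^\star\nabla\mu+F^\star\mu),\qquad F^\star=F_{w^\star}[\mu],\qquad F_w[\rho]=\nabla K_w*\rho+\nabla V_w+\operatorname{div}A_w.\tag{3}$$

The next two lemmas adapt standard arguments to our hypotheses.

**Lemma 3.1.** *There is a McKean–Vlasov process with bounded second moments, and it is unique in law. For every $\tau\in(0,T)$ and $k\ge0$, its marginals have continuous densities satisfying*

$$\mu_t(x)\le Ce^{-c|x|^2}\quad(\tau\le t\le T),\qquad \int_\tau^T\!\!\int\omega^{2k}|\nabla\mu_t|^2\,dx\,dt\le C_k.$$

*Proof.* We work on $[0,T+1]$. For a flow of laws $\nu$, let $\Psi(\nu)$ be the marginal flow of the SDE with drift $-\nabla K^\star*\nu_t-\nabla V^\star$. Itô's formula shows that $\Psi$ preserves the condition $\int\omega^2d\nu_t\le Me^{Mt}$ for all large $M$. For such $\nu$ and large $C_1$, the process $\exp(\alpha_0e^{-C_1t}\omega(X_t)^2)$ is a supermartingale. Hence the laws $\Psi(\nu)_t$ have a uniformly bounded Gaussian moment.

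The weighted Pinsker inequality [5] states that, for $f\ge0$,

$$\|f(P-Q)\|_{TV}^2\le2\Big(1+\log\int e^{f^2}dQ\Big)\operatorname{Ent}(P|Q).$$

By (II), $|\nabla K^\star*(\nu_t-\nu'_t)|\le C\|\omega(\nu_t-\nu'_t)\|_{TV}$. Girsanov's theorem therefore gives

$$\|\omega(\Psi(\nu)_t-\Psi(\nu')_t)\|_{TV}^2\le C\int_0^t\|\omega(\nu_{t'}-\nu'_{t'})\|_{TV}^2\,dt'.$$

Picard iteration yields existence and uniqueness. It follows that $|F^\star|\le C\omega^p$.

A probability solution of a Fokker–Planck equation with Lipschitz elliptic diffusion and locally bounded drift has, at positive times, a continuous density with locally square-integrable gradient [4, Chapter 6]. So $\mu$ is a nonnegative local weak solution of (3).

For $t\ge\tau/2$, take the cylinder $Q=B(x,\varrho)\times(t-\varrho^2,t]$ with $\varrho=\min(1,\sqrt\tau/2)\,\omega(x)^{-p}$. On $Q$ we have $\varrho|F^\star|\le C$. After rescaling, the local maximum estimate for equations with bounded coefficients [12, Chapter VI] gives $\mu_t(x)\le C\varrho^{-d-2}\iint_Q\mu$. The Gaussian moment now gives the first bound. The second is Caccioppoli's inequality, obtained by testing (3) against $\omega^{2k}\mu$ times a squared cutoff. ∎

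Let $\mathbb P$ be the joint law of the particles and the measurement errors. Let $\bar{\mathbb P}$ be the corresponding law for $N$ independent McKean–Vlasov particles. The following change of measure follows Della Maestra and Hoffmann [7]; see also Lacker [11].

**Lemma 3.2.** *There is $\beta>0$, independent of $N$, such that $\mathbb P(E)\le4\bar{\mathbb P}(E)^\beta$ for every event $E$. Consequently, for every random variable $S$ and $q\ge1$,*

$$\|S\|_{L^q(\mathbb P)}\le C\|S\|_{L^{2q/\beta}(\bar{\mathbb P})}.$$

*Proof.* Put $\Delta_i=\nabla K^\star*(\mu^N_t-\mu_t)(X^{(i)}_t)$ and work under $\bar{\mathbb P}$. Given $X^{(i)}_t$, the variable $N\Delta_i$ is a sum of $N-1$ independent centered terms and one diagonal term. By (II), the $j$th term is bounded by $C\omega(X^{(j)}_t)$. The sub-Gaussian Hoeffding inequality gives $\bar{\mathbb E}e^{cN|\Delta_i|^2}\le2$ for small $c$. Hölder's inequality then gives $\bar{\mathbb E}e^{c\sum_i|\Delta_i|^2}\le2$.

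Include the measurement errors in the initial $\sigma$-field $\mathcal F_0$. Both systems are well posed and nonexplosive. Thus $\mathbb P$ has density process $\mathcal Z=e^{M-\langle M\rangle/2}$, where $d\langle M\rangle\le C\sum_i|\Delta_i|^2dt$.

By Jensen's inequality there is a partition $0=u_0<\dots<u_k=T$, independent of $N$, such that

$$\bar{\mathbb E}\exp\big(6\langle M\rangle_{u_j}-6\langle M\rangle_{u_{j-1}}\big)\le2.$$

Cauchy–Schwarz and the exponential supermartingale of $4M$ give $\bar{\mathbb E}(\mathcal Z_{u_j}/\mathcal Z_{u_{j-1}})^2\le\sqrt2$. Hence $\phi_j=\mathbb P(E\mid\mathcal F_{u_j})\in[0,1]$ satisfies

$$\bar{\mathbb E}\phi_{j-1}=\bar{\mathbb E}\big[\phi_j\mathcal Z_{u_j}/\mathcal Z_{u_{j-1}}\big]\le2(\bar{\mathbb E}\phi_j)^{1/2}.$$

Since $\bar{\mathbb E}\phi_0=\mathbb P(E)$, the first claim holds with $\beta=2^{-k}$. The second follows from Markov's inequality and integration of the tail. ∎

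### 3.1. Weak form

Write $\langle g,\rho\rangle=\int g\,d\rho$. For test functions $\psi_1,\dots,\psi_n\in C^2_c(\mathbb R^d\times(0,T))$ and a curve $\rho$ of signed measures, the linear system of [16] is

$$b_k(\rho)=\int_0^T\langle\partial_t\psi_k,\rho_t\rangle\,dt,$$

$$G_{kj}(\rho)=\int_0^T\big\langle\nabla\psi_k\cdot(\nabla K_j*\rho_t+\nabla V_j)-\operatorname{Tr}(A_j\nabla^2\psi_k),\rho_t\big\rangle\,dt.$$

Equation (3) implies $G(\mu)w^\star=b(\mu)$.

## 4. Algorithm

We evaluate $G$ and $b$ on a reconstructed density. It follows the data on scales above a resolution $r$ and follows the current model on smaller scales. Errors on both ranges of scales are damped at a rate of order $r^{-2}$, by feedback on the first and by diffusion on the second.

### 4.1. Hyperparameter Selection

**Resolution and gain.** Choose $r$ with $r^2\ge h^2+\Delta t$, and set $\gamma=\delta r^{-2}$. The constant $\delta\in(0,1]$ is fixed in Lemma 4.2.

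**Starting time.** Choose $\tau>0$ such that all test functions vanish for $t\le3\tau$. Let $t_*$ be the first observation time that is at least $\tau$. For $t\in I_\ell=[t_\ell,t_{\ell+1})$ write $\underline t=t_\ell$.

**Density kernel.** Fix a real even $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$. Define $D$ by its Fourier transform, and let $H$ be its mean response to a particle at $x$:

$$\widehat D(\xi)=\prod_{i=1}^d\varphi(r\xi_i)e^{\epsilon^2\xi_i^2/2},\qquad H(y,x)=\mathbb E\,D(y-[x+\varepsilon]),\qquad H\rho=\int H(\cdot,x)\,d\rho(x).$$

Given the particles, $D*U_\ell$ has mean exactly $H\mu^N_{t_\ell}$.

**Truncations.** Let $\bar A_w(x)$ be $A_w(x)$ with its eigenvalues clipped to $[\Lambda^{-1},\Lambda]$. Let $\Theta$ be the projection of $\mathbb R^d$ onto the ball of radius $\sqrt{\gamma/\Lambda}$. Let $\Pi$ be the projection of $\mathbb R^J$ onto the ball of a known radius $R>|w^\star|$. All three operations are projections onto convex sets, so they are 1-Lipschitz.

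> **Algorithm 1.** For $|w|\le R$, let $\rho=\rho^w$ solve
> $$\partial_t\rho=\nabla\cdot\big(\bar A_w\nabla\rho+\Theta(F_w[\rho])\rho\big)+\gamma\big(D*U_\ell-H\rho_{t_\ell}\big),\qquad t\in I_\ell\subset[t_*,T],\tag{4}$$
> with $\rho_{t_*}=0$. Set
> $$\Phi(w)=\Pi\big(G(\rho^w)^\dagger b(\rho^w)\big).$$
> Starting from $w=0$, apply $\Phi$ a total of $\lceil\log_2N\rceil$ times, and return the result $\widehat w$.

### 4.2. Computational Complexity

Forming the histograms takes $O(NL)$ operations. Each iteration then requires one solution of (4) and one $n\times J$ least-squares problem. We treat (4) and the integrals in $G,b$ as computed exactly, since their numerical accuracy is not limited by the data. By (14) below, an error $e$ in each least-squares solution adds at most $2e$ to the final bound.

### 4.3. Convergence

**Assumptions 2.** In addition to Assumptions 1, the following hold for some $s\ge p$.

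- **(IV)** The library functions are locally Lipschitz, and $|\nabla K_j|+|\nabla V_j|+|A_j|+|\nabla A_j|\le C\omega^s$.
- **(V)** The deterministic matrix $G(\mu)$ has full column rank.

Throughout this section,

$$\max\big\{(h^2+\Delta t)^{1/2},\,(\log N)^{-s}\big\}\le r\le r_0,\tag{5}$$

where $r_0$ is small. In particular, $\gamma$ is as large as needed, $\gamma\Delta t\le\delta$, and $t_*\le2\tau$.

Constants may depend on $d,T,R,\tau,\varphi$, the test functions and the quantities in the assumptions. They never depend on $N,h,\Delta t,r$ or $w$. Constants in moment estimates may also depend on the moment order and on $\epsilon$.

Let $L^2_k$ be the Hilbert space with inner product $(u,v)_k=\int uv\,\omega^{2k}$ and norm $\|\cdot\|_k$. Put

$$\|u\|_{k,+}^2=\gamma\|u\|_k^2+\|\nabla u\|_k^2,\qquad \|f\|_{k,-}=\sup_{\|u\|_{k,+}\le1}(f,u)_k.$$

Then $\|f\|_{k,-}\le\gamma^{-1/2}\|f\|_k$ and $\|\nabla\cdot S\|_{k,-}\le C_k\|S\|_k$. Set $m=s+d$. By Cauchy–Schwarz,

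$$|\nabla K_j*u(x)|\le\|\nabla K_j(x-\cdot)\|_{-m}\|u\|_m\le C\omega(x)^s\|u\|_m.\tag{6}$$

Parabolic equations are solved in the energy class, where $\|u\|_{k,+}$ and $\|\partial_tu\|_{k,-}$ are square integrable in time. By Lemma 3.1 and (3), $\mu$ belongs to this class on $[\tau,T]$ for every $k$.

The first lemma shows that $H$ is an approximate identity, uniformly in the noise level. Let $\kappa=e^{d\epsilon^2/r^2}$ and $\Gamma_j(y)=r^{-d}\omega(y/r)^{-j}$.

**Lemma 4.1.** *We have $\int H(y,x)\,dy=1$. For all $j,k\ge0$,*

$$|H(y,x)|+r|\nabla_yH(y,x)|\le C\,\Gamma_j(y-x),$$

$$|D(y-[x])|+r|\nabla D(y-[x])|\le C\kappa\,\Gamma_j(y-x),$$

$$\|Hu\|_k\le C\|u\|_k,\qquad \|u-Hu\|_{k,-}\le Cr\|u\|_k.$$

*The constants depend only on $d,j,k,\varphi$.*

*Proof.* The identity follows from $\widehat D(0)=1$. The kernels factor over coordinates, so for the pointwise bounds we may take $d=1$.

Each derivative of $\xi\mapsto\varphi(\xi)e^{\epsilon^2\xi^2/(2r^2)}$ is bounded by a constant times $e^{\epsilon^2/r^2}$. Fourier inversion and $|[x]-x|\le r$ give the bound on $D$.

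The Fourier transform of $y\mapsto H(x+y,x)$ is $\varphi(r\xi)g(\xi)$, where

$$g(\xi)=e^{\epsilon^2\xi^2/2}\,\mathbb Ee^{-i\xi([x+\varepsilon]-x)}$$

is entire. We claim that $|g|$ is bounded by an absolute constant on the complex disc $|\xi|\le2/h$.

If $\epsilon\le h$, then $|g|\le e^3\,\mathbb Ee^{2|\varepsilon|/h}\le C$. If $\epsilon>h$, expand the $h$-periodic function $y\mapsto e^{-i\xi([y]-y)}$ in its Fourier series. Its coefficients are at most $e$ in modulus. Integrating against the Gaussian gives

$$|g(\xi)|\le e\sum_{l\in\mathbb Z}\Big|e^{\epsilon^2\xi^2/2-\epsilon^2(\xi+2\pi l/h)^2/2}\Big|\le e\sum_{l\in\mathbb Z}e^{-2\pi(\pi-2)l^2}.$$

This proves the claim. Cauchy's estimates give $|g^{(j)}|\le C_jh^j\le C_jr^j$ on $[-1/r,1/r]$. Fourier inversion yields the pointwise bound on $H$, and Young's inequality gives $\|Hu\|_k\le C\|u\|_k$.

Finally, let $\phi=\omega^{2k}v$, so that $\|\nabla\phi\|_{-k}\le C\|v\|_{k,+}$. Then

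$$(u-Hu,v)_k=\iint u(x)H(x+y,x)\big(\phi(x)-\phi(x+y)\big)\,dy\,dx.$$

Write the difference as an integral of $\nabla\phi$ along a segment and apply Cauchy–Schwarz in $x$. The result is at most

$$C\|u\|_k\|\nabla\phi\|_{-k}\int|y|\,\omega(y)^k\Gamma_{k+d+2}(y)\,dy\le Cr\|u\|_k\|v\|_{k,+}.\qquad∎$$

**Remark 4.1.** Equation (4) is well posed. Proceed by induction on $\ell$. On $I_\ell$ its last term is a fixed element of every $L^2_k$. Freeze the drift at $\Theta(F_w[\rho'])$, with $\rho'\in C(\bar I_\ell;L^2_m)$. The resulting linear equation has bounded coefficients, so its solution is bounded in every $L^2_k$, independently of $\rho'$. By (6) and the bound in $L^2_{m+s}$, two such solutions satisfy

$$\|\rho_t-\tilde\rho_t\|_m^2\le C'\int_{t_\ell}^t\|\rho'-\tilde\rho'\|_m^2,$$

where $C'$ may depend on $r$ and the data. Picard iteration gives a unique solution.

The next estimate uses no regularity of the coefficients.

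**Lemma 4.2.** *There is $\delta\in(0,1]$, depending only on $d,s,\Lambda,\varphi$, with the following property. Let $k\in\{m,m+s\}$ and $\mathcal Lu=\nabla\cdot(A\nabla u+Fu)$, where $A,F$ are measurable, $A$ is symmetric, $\Lambda^{-1}I_d\le A\le\Lambda I_d$, and $|F|\le\sqrt{\gamma/\Lambda}$. Suppose that*

$$\partial_tu=\mathcal Lu-\gamma Hu_{\underline t}+f\quad\text{on }[t_*,T].$$

*Then, for every positive Lipschitz function $\chi(t)$ with $|\chi'|\le\gamma\chi/4$,*

$$\sup_t\chi\|u\|_k^2+\int_{t_*}^T\chi\|u\|_{k,+}^2\le C\Big(\chi(t_*)\|u_{t_*}\|_k^2+\int_{t_*}^T\chi\|f\|_{k,-}^2\Big).$$

*Proof.* We drop the index $k$ from the norms and put $B=\sqrt{\gamma/\Lambda}$. Since $|\nabla\omega^{2k}|\le k\omega^{2k}$, for large $\gamma$ we have

$$\begin{aligned}((\gamma-\mathcal L)u,u)&\ge(\gamma-kB)\|u\|^2+\Lambda^{-1}\|\nabla u\|^2-(B+k\Lambda)\|u\|\|\nabla u\|\\&\ge\tfrac14\big(\gamma\|u\|^2+\Lambda^{-1}\|\nabla u\|^2\big).\end{aligned}$$

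Also $\|\mathcal Lu\|_-+\|\gamma u\|_-\le C\|u\|_+$.

Write the equation as $\partial_tu=(\mathcal L-\gamma)u+f+g$, with $g=\gamma(u-Hu_{\underline t})$. Then

$$\frac d{dt}\big(\chi\|u\|^2\big)\le-\frac{\chi}{4\Lambda}\|u\|_+^2+2\chi\|f+g\|_-\|u\|_+,\qquad \|\partial_tu\|_-\le C\|u\|_++\|f+g\|_-.$$

With $E=\|u\|_+^2+\|\partial_tu\|_-^2$, it follows that

$$\sup_t\chi\|u\|^2+\int\chi E\le C\Big(\chi(t_*)\|u_{t_*}\|^2+\int\chi\|f\|_-^2+\int\chi\|g\|_-^2\Big).\tag{7}$$

It remains to absorb $g$. For $t\in I_\ell$,

$$\|u_t-u_{t_\ell}\|_-^2\le\Delta t\int_{I_\ell}E,\qquad \|u_{t_\ell}\|^2\le\|u_t\|^2+\int_{I_\ell}E.$$

Integrating the second inequality and using $\gamma\Delta t\le1$ gives $\gamma\Delta t\|u_{t_\ell}\|^2\le2\int_{I_\ell}E$. Lemma 4.1 now yields

$$\int_{I_\ell}\|g\|_-^2\le2(\gamma\Delta t)^2\int_{I_\ell}E+C\gamma^2r^2\Delta t\|u_{t_\ell}\|^2\le C\delta\int_{I_\ell}E.$$

On $I_\ell$, the weight $\chi$ varies by a factor of at most $e^{1/4}$. All the constants above depend only on $d,s,\Lambda,\varphi$. For small $\delta$, the last term of (7) is therefore absorbed on the left. ∎

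We next isolate the randomness in a linear equation with deterministic coefficients. Split the data error into intrinsic and extrinsic parts:

$$\zeta_\ell=D*U_\ell-H\mu_{t_\ell}=\zeta^{\rm in}_\ell+\zeta^{\rm ex}_\ell,\qquad \zeta^{\rm in}_\ell=H(\mu^N_{t_\ell}-\mu_{t_\ell}),\qquad \zeta^{\rm ex}_\ell=D*U_\ell-H\mu^N_{t_\ell}.$$

We regard $\zeta$ as the function of time equal to $\zeta_\ell$ on $I_\ell$. Let $\mathcal L_\star u=\nabla\cdot(A^\star\nabla u+\Theta(F^\star)u)$, and define $z$ by

$$\partial_tz=\mathcal L_\star z-\gamma Hz_{\underline t}+\gamma\zeta,\qquad z_{t_*}=0.\tag{8}$$

Set

$$Z^2=\sup_t\|z_t\|_{m+s}^2+\int_{t_*}^T\|\nabla z\|_{m+s}^2,\qquad a_N=N^{-1/2}\big(1+\kappa\sqrt{\Delta t}/r\big).$$

Our bound on the norm of $z$ loses powers of $r$, but our bound on its linear functionals does not. This distinction keeps logarithms out of the term $N^{-1/2}$. From now on, $L^q$ denotes $L^q(\bar{\mathbb P})$.

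**Lemma 4.3.** *For $q\ge4$, $t\in[t_*,T]$ and deterministic $g\in L^2_{-m}$,*

$$\|\langle g,z_t\rangle\|_{L^q}\le Ca_N\|g\|_{-m},\qquad \|Z\|_{L^q}\le Cr^{-3-d/2}a_N.$$

*Proof.* Under $\bar{\mathbb P}$, each of $\zeta^{\rm in}_\ell$ and $\zeta^{\rm ex}_\ell$ is an average of $N$ i.i.d. centered terms. Moreover, the $\zeta^{\rm ex}_\ell$ are martingale differences in $\ell$, for the filtration generated by the entire particle paths and the errors up to frame $\ell$.

*One frame.* Let $\bar g=\Gamma_{d+1}*(\omega^{-m}|g|)$. Then $\|\bar g\|_0\le C\|g\|_{-m}$ and $\sup\bar g\le Cr^{-d/2}\|g\|_{-m}$. By Lemma 4.1,

$$|\langle g,H(\cdot,x)\rangle|+\kappa^{-1}|\langle g,D(\cdot-[x])\rangle|\le C\omega(x)^m\bar g(x).$$

For $t_\ell\ge\tau$, both $X^{(i)}_{t_\ell}$ and $Y^{(i)}_\ell$ have densities with Gaussian upper bounds. Evaluated at either variable, $\omega^m\bar g$ thus has $L^2$ norm at most $C\|g\|_{-m}$ and $L^q$ norm at most $Cr^{-d/2}\|g\|_{-m}$.

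Rosenthal's inequality bounds the $L^q$ norm of an average of $N$ centered copies of $\xi$ by $C(N^{-1/2}\|\xi\|_{L^2}+N^{-1+1/q}\|\xi\|_{L^q})$. By (5), $r^{-d/2}\le CN^{1/4}$. Hence

$$\|\langle g,\zeta^{\rm in}_\ell\rangle\|_{L^q}+\kappa^{-1}\|\langle g,\zeta^{\rm ex}_\ell\rangle\|_{L^q}\le CN^{-1/2}\|g\|_{-m}.\tag{9}$$

*Linear functionals.* Apply Lemma 4.2 to (8) with $\chi(t')=e^{-\gamma|t-t'|/4}$. For arbitrary inputs $\zeta_\ell\in L^2_m$,

$$\|z_t\|_m^2\le C\sum_\ell\pi_\ell\|\zeta_\ell\|_m^2,\qquad \pi_\ell=\gamma\int_{I_\ell}\chi\le\gamma\Delta t,\qquad \sum_\ell\pi_\ell\le8.$$

The map from the inputs to $z_t$ is linear and deterministic. By the Riesz representation theorem, there are deterministic $g_\ell$ with

$$\langle g,z_t\rangle=\sum_\ell\pi_\ell\langle g_\ell,\zeta_\ell\rangle,\qquad \sum_\ell\pi_\ell\|g_\ell\|_{-m}^2\le C\|g\|_{-m}^2.$$

Use Minkowski's inequality for the intrinsic part and Burkholder's inequality for the extrinsic part. With (9), this gives

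$$\|\langle g,z_t\rangle\|_{L^q}\le\frac C{\sqrt N}\Big(\sum_\ell\pi_\ell\|g_\ell\|_{-m}+\kappa\Big(\sum_\ell\pi_\ell^2\|g_\ell\|_{-m}^2\Big)^{1/2}\Big)\le Ca_N\|g\|_{-m}.$$

*The norm.* Put $k=m+s$ and $M_t=\int_{t_*}^t\zeta$. By Lemma 4.1,

$$\|H(\cdot,x)\|_{k,+}+\kappa^{-1}\|D(\cdot-[x])\|_{k,+}\le Cr^{-1-d/2}\omega(x)^k.$$

Apply the Hilbert-space Burkholder inequality to the sum over particles. Then sum over frames, using Minkowski's inequality for $\zeta^{\rm in}$ and Burkholder's maximal inequality for $\zeta^{\rm ex}$. We obtain

$$\Big\|\sup_t\|M_t\|_{k,+}\Big\|_{L^q}\le Cr^{-1-d/2}N^{-1/2}\big(1+\kappa\sqrt{\Delta t}\big).$$

The function $z-\gamma M$ solves the equation of Lemma 4.2 with zero initial value and $f=\gamma(\mathcal L_\star M-\gamma HM_{\underline t})$. Since $\|f\|_{k,-}\le C\gamma\sup_t\|M_t\|_{k,+}$, taking $\chi=1$ gives $Z\le C\gamma\sup_t\|M_t\|_{k,+}$. The claim follows from $\gamma\le r^{-2}$. ∎

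We now show that an error in $w$ reaches the reconstruction only after being multiplied by $r$. Let $\mathcal X=L^2(3\tau,T;L^2_m)$ and

$$W^2=\sum_j\int_{t_*}^T\|\mu_t\,(\nabla K_j*z_t)\|_m^2\,dt.$$

**Lemma 4.4.** *There is $c>0$, independent of $\epsilon$, such that on the event $\{Z\le1\}$, for all $|w|\le R$,*

$$\|\rho^w-\mu-z\|_{\mathcal X}\le Cr\big(|w-w^\star|+W+Z^2+e^{-cr^{-2/p}}\big).$$

*Proof.* Put $\rho=\rho^w$, $\nu=\mu+z$ and $v=\rho-\nu$. Subtracting (3) and (8) from (4) gives

$$\partial_tv=\nabla\cdot\big(\bar A_w\nabla v+\Theta(F_w[\rho])v\big)-\gamma Hv_{\underline t}+\nabla\cdot S,\qquad v_{t_*}=-\mu_{t_*},$$

where

$$S=(\bar A_w-A^\star)\nabla\nu+\big(\Theta(F_w[\rho])-\Theta(F^\star)\big)\nu-\big(F^\star-\Theta(F^\star)\big)\mu.$$

For the first term, $|\bar A_w-A^\star|\le C\omega^s|w-w^\star|$. For the second, we use (6) and the identity

$$F_w[\rho]-F^\star=F_{w-w^\star}[\mu]+\nabla K_w*v+\nabla K_w*z.$$

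The third term vanishes unless $\omega^p\ge c\sqrt\gamma$. By Lemma 3.1, its $L^2_m$ norm is at most $Ce^{-c\gamma^{1/p}}$.

On $\{Z\le1\}$, both $\sup_t\|\nu_t\|_{m+s}$ and $\int\|\nabla\nu\|_{m+s}^2$ are bounded by a constant. Therefore

$$\|S\|_m\le C\Big(|w-w^\star|\big(1+\|\nabla\nu\|_{m+s}\big)+\|v\|_m+\sum_j\|\mu\,(\nabla K_j*z)\|_m+Z^2+e^{-c\gamma^{1/p}}\Big).$$

Apply Lemma 4.2 pathwise with $\chi(t)=e^{-\gamma(3\tau-t)_+/4}$. Since $t_*\le2\tau$,

$$\gamma\int\chi\|v\|_m^2\le C\Big(e^{-\gamma\tau/4}+\int\chi\|v\|_m^2+|w-w^\star|^2+W^2+Z^4+e^{-2c\gamma^{1/p}}\Big).$$

For large $\gamma$, the integral on the right is absorbed. Since $\chi=1$ on $[3\tau,T]$, $p\ge1$ and $\gamma=\delta r^{-2}$, the result follows after decreasing $c$. ∎

From here on, $c$ is the constant of Lemma 4.4.

**Theorem 4.1.** *Under Assumptions 1 and 2, there are $c,r_0>0$, independent of $\epsilon$, with the following property. For every $\epsilon\ge0$ and $q\ge1$, and all $N,h,\Delta t,r$ satisfying (5), the output of Algorithm 1 obeys*

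$$\big(\mathbb E|\widehat w-w^\star|^q\big)^{1/q}\le C\left(N^{-1/2}+e^{-cr^{-2/p}}+\frac{e^{2d\epsilon^2/r^2}}r\sqrt{\frac{\Delta t}N}\right).\tag{10}$$

*The constant $C$ is independent of $N,h,\Delta t$ and $r$.*

*Proof.* By (6), $b$ is a bounded linear map on $\mathcal X$. Likewise $G(\rho)=G_1(\rho)+G_2(\rho,\rho)$, with $G_1$ bounded linear and $G_2$ bounded bilinear. Put $G'u=G_1(u)+G_2(\mu,u)+G_2(u,\mu)$, and define

$$\mathcal E=|b(z)|+|G'z|+W+Z^2+e^{-cr^{-2/p}}.$$

This random variable does not depend on $w$.

*Moments of $\mathcal E$.* Let $q\ge4$. Each entry of $b(z)$ and $G'z$ has the form $\int\langle g_t,z_t\rangle dt$, with deterministic $g$ and $\int\|g_t\|_{-m}^2dt\le C$. Also, Lemma 4.3 and (6) give $\|\nabla K_j*z_t(x)\|_{L^q}\le Ca_N\omega(x)^s$. By Lemmas 3.1 and 4.3 and Minkowski's inequality,

$$\big\||b(z)|+|G'z|+W\big\|_{L^q}\le Ca_N.$$

By (5), $r^{-6-d}N^{-1/2}$ is bounded and $\sqrt{\Delta t}/r\le1$. Thus

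$$\|Z^2\|_{L^q}\le Cr^{-6-d}a_N^2\le CN^{-1/2}\big(1+\kappa^2\sqrt{\Delta t}/r\big).\tag{11}$$

So every $L^q(\bar{\mathbb P})$ norm of $\mathcal E$ is bounded by the right side of (10). By Lemma 3.2, the same holds under $\mathbb P$.

*One iteration.* Suppose that $\mathcal E\le e_0$, for a small constant $e_0\le1$. Then $Z\le1$. Put $v=\rho^w-\mu-z$. For small $r_0$, Lemma 4.4 gives $\|v\|_{\mathcal X}\le1$. Expanding $G$ and $b$,

$$|G(\rho^w)-G(\mu)-G'z|+|b(\rho^w)-b(\mu)-b(z)|\le C\big(Z^2+\|v\|_{\mathcal X}\big).\tag{12}$$

Using Lemma 4.4 again,

$$|G(\rho^w)-G(\mu)|+|b(\rho^w)-b(\mu)|\le C\big(r|w-w^\star|+\mathcal E\big).\tag{13}$$

For small $r_0$ and $e_0$, the least singular value of $G(\rho^w)$ is therefore at least half that of $G(\mu)$. Since $G(\mu)w^\star=b(\mu)$,

$$|\Phi(w)-w^\star|\le\big|G(\rho^w)^\dagger\big(b(\rho^w)-G(\rho^w)w^\star\big)\big|\le C\big(r|w-w^\star|+\mathcal E\big).$$

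If instead $\mathcal E>e_0$, then $|\Phi(w)-w^\star|\le2R\le2R\mathcal E/e_0$. After decreasing $r_0$, we have in both cases

$$|\Phi(w)-w^\star|\le\tfrac12|w-w^\star|+C\mathcal E\qquad\text{for all }|w|\le R.\tag{14}$$

Iterating gives $|\widehat w-w^\star|\le R/N+2C\mathcal E$, which proves (10). ∎

**Corollary 4.1.** *Let $N$ be large and $h,\Delta t$ small.*

*(i) If $\epsilon=0$ and $r$ is the lower endpoint in (5), then*

$$\big(\mathbb E|\widehat w-w^\star|^q\big)^{1/q}\le C\Big(N^{-1/2}+\exp\big(-c(h^2+\Delta t)^{-1/p}\big)\Big).$$

*(ii) If $p=1$ and $\epsilon>0$, put $\theta=c/(c+2d\epsilon^2)$. For a suitable $r$,*

$$\big(\mathbb E|\widehat w-w^\star|^q\big)^{1/q}\le C\left(N^{-1/2}+e^{-c/(h^2+\Delta t)}+\Big(\frac{\Delta t\log N}N\Big)^{\theta/2}\right).$$

*This is $O(N^{-1/2})$ when $h^2\le c/\log N$ and $\Delta t\le N^{-\alpha}$ for some $\alpha>2d\epsilon^2/c$.*

*Proof.* For (i), use $\Delta t\le r^2$ and $e^{-c(\log N)^{2s/p}}\le CN^{-1/2}$.

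For (ii), put $x=\Delta t\log N/N$ and choose

$$r^{-2}=\min\Big\{\frac1{h^2+\Delta t},\ \frac{\log N}{2c},\ \frac\theta{2c}\log\frac1x\Big\}.$$

Then $e^{-c/r^2}\le e^{-c/(h^2+\Delta t)}+N^{-1/2}+x^{\theta/2}$. The last term in (10) is at most $Cx^{-(1-\theta)/2}x^{1/2}=Cx^{\theta/2}$. The final assertion follows from $(1+\alpha)\theta>1$. ∎

Our last result compares $\widehat w$ with the oracle $w^{\rm or}=G(\mu^N)^\dagger b(\mu^N)$. This is WSINDy with exact positions at all times.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $N\to\infty$ with*

$$\sqrt N\,e^{-cr^{-2/p}}\to0,\qquad e^{2d\epsilon^2/r^2}\sqrt{\Delta t}/r\to0.$$

*Then $\sqrt N(\widehat w-w^{\rm or})\to0$ in probability, and*

$$\sqrt N(\widehat w-w^\star)\Rightarrow\mathcal N\big(0,\,G(\mu)^\dagger\Sigma\,(G(\mu)^\dagger)^T\big),\qquad \Sigma_{kl}=2\int_0^T\langle\nabla\psi_k\cdot A^\star\nabla\psi_l,\mu_t\rangle\,dt.$$

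*Proof.* By Lemma 3.2, convergence to zero in probability transfers from $\bar{\mathbb P}$ to $\mathbb P$. We work under $\bar{\mathbb P}$ until the last step.

*Linearization.* The hypotheses give $r\to0$, $a_N=O(N^{-1/2})$ and $\mathcal E=O_P(N^{-1/2})$. The first inequality in (11) gives $Z^2=o_P(N^{-1/2})$. By (14), the penultimate iterate has error $O_P(N^{-1/2})$. At that iterate, Lemma 4.4 gives $\|v\|_{\mathcal X}=o_P(N^{-1/2})$.

Let $\mathcal Tu=b(u)-(G'u)w^\star$. Since $|w^\star|<R$, the projection $\Pi$ is inactive with probability tending to one. Thus (12) yields

$$\widehat w-w^\star=G(\mu)^\dagger\mathcal Tz+o_P(N^{-1/2}).$$

*Comparison with the empirical fluctuation.* Put $\xi=\mu^N-\mu$. We claim that $\mathcal Tz-\mathcal T\xi=o(N^{-1/2})$ in $L^2$.

Each component of $\mathcal Tu$ is $\int_{3\tau}^T\langle g_t,u_t\rangle dt$ for a fixed Borel function $g$ with $|g|\le C\omega^s$. For both $u=z$ and $u=\xi$, and for any $g$, this integral has $L^2$ norm at most $CN^{-1/2}\int\|g_t\|_{-m}dt$. This follows from Lemmas 4.3 and 3.1, respectively. By density, it suffices to prove the claim for $g\in C_c^\infty(\mathbb R^d\times(3\tau,T))$.

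For such $g$, the transposed operators satisfy $|\mathcal L_\star^Tg|\le C$ and $|H^Tg-g|\le Cr$ pointwise. By (8), (9) and Lemma 4.3, the following estimates hold in $L^2$:

$$\int\langle g,\zeta-Hz_{\underline t}\rangle\,dt=-\frac1\gamma\int\langle\partial_tg+\mathcal L_\star^Tg,z\rangle\,dt=O(r^2N^{-1/2}),$$

$$\begin{aligned}\langle g_t,z_t-Hz_{\underline t}\rangle&=\langle g_t-H^Tg_t,z_{\underline t}\rangle+\int_{\underline t}^t\big\langle g_t,\mathcal L_\star z_{t'}+\gamma(\zeta-Hz_{\underline t})\big\rangle\,dt'\\&=O\big((r+\kappa\gamma\Delta t)N^{-1/2}\big).\end{aligned}$$

Hence $\int\langle g,z-\zeta\rangle dt=o(N^{-1/2})$. By orthogonality and (9),

$$\int\langle g,\zeta^{\rm ex}\rangle\,dt=O\big(\kappa\sqrt{\Delta t/N}\big)=o(N^{-1/2}).$$

Finally, $\int\langle g,\zeta^{\rm in}-\xi\rangle dt$ is the centered average of $N$ independent copies of

$$\int\big(H^Tg_t(X_{\underline t})-g_t(X_t)\big)\,dt.$$

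This variable tends to zero in $L^2$ by dominated convergence. The claim follows.

*The limit.* The term $G_2(\xi,\xi)$ is a degenerate $V$-statistic whose kernel has all moments. It is therefore $O_P(1/N)$. It follows that $G(\mu^N)\to G(\mu)$ in probability and

$$b(\mu^N)-G(\mu^N)w^\star=\mathcal T\xi+O_P(1/N).$$

So both $\widehat w-w^\star$ and $w^{\rm or}-w^\star$ equal

$$G(\mu)^\dagger\big(b(\mu^N)-G(\mu^N)w^\star\big)+o_P(N^{-1/2}).$$

Under $\mathbb P$, Itô's formula gives, as in [16],

$$\sqrt N\big(b(\mu^N)-G(\mu^N)w^\star\big)_k=-\frac1{\sqrt N}\sum_i\int_0^T\nabla\psi_k(X^{(i)}_t,t)\cdot\sigma^\star(X^{(i)}_t)\,dB^{(i)}_t.$$

The brackets of these martingales are $2\int\langle\nabla\psi_k\cdot A^\star\nabla\psi_l,\mu^N_t\rangle dt$, and they converge in probability to $\Sigma_{kl}$. The martingale central limit theorem completes the proof. ∎

**Remark 4.2.**

- The coefficient bounds give the same rates for $\nabla K^\star$, $\nabla V^\star$ and $A^\star$, uniformly on compact sets.
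- Suppose the right side of (10) is $O(N^{-1/2})$. Threshold $\widehat w$ at a fixed positive level below the smallest nonzero $|w^\star_j|$. By Markov's inequality, the probability of selecting the wrong support decays faster than every power of $N$.
- For $\epsilon=0$ and $p=1$, Theorem 4.2 applies with $r^2=c/\log N$ whenever $h^2+\Delta t=o(1/\log N)$.

## 5. Examples

### 5.1. Local and Nonlocal Models

The following models from the experiments in [16] satisfy Assumptions 1 with $p=1$:

- constant advection with $A^\star=(1+0.95\cos(kx_1)\cos(kx_2))I_2$, for fixed $k$;
- the one-dimensional swarm $K^\star=x^2/2-|x|$, with positive constant diffusivity;
- the Keller–Segel model with its cutoff logarithmic potential and positive constant diffusivity.

The last two have discontinuous forces and do not satisfy the hypotheses of (2). Our results apply to all three, for any library and test functions satisfying (IV) and (V). A quartic double-well potential is covered with $p=3$.

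### 5.2. Constant Drift and Two Lower Bounds

Let $K^\star=0$, $V^\star=wx_1$, $\mu_0=\delta_0$ and $\epsilon=0$.

**Proposition 5.1.** *(i) If $\sigma^\star=I_d$, every estimator has expected error at least $1/(4\sqrt{NT})$ at one of the values $w=\pm1/(2\sqrt{NT})$. This holds even if it observes the full paths.*

*(ii) If $\sigma^\star=0$, every estimator based on the histograms has expected error at least $h/(4T)$ at one of the values $w=\pm h/(4T)$. This holds for all $N$ and $\Delta t$.*

*Proof.* For any estimator, the larger of the risks at $\pm w$ is at least $|w|(1-\mathrm{TV})$. Here $\mathrm{TV}\in[0,1]$ is the total variation distance between the two laws of the data.

In (i), the relative entropy of the path laws is $2NTw^2=1/2$, so Pinsker's inequality gives $\mathrm{TV}\le1/2$. In (ii), no particle leaves the central bin, so $\mathrm{TV}=0$. ∎

Thus the rate $N^{-1/2}$ is optimal. Moreover, the term $h$ in (2) cannot be improved over a class that contains deterministic motion, so a hypothesis such as (III) is necessary.

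### 5.3. Ornstein–Uhlenbeck Particles with Measurement Noise

Let $d=1$, $K^\star=0$, $V^\star=w_1x^2/2$ and $A^\star=w_2$, with $w_1,w_2>0$ and $\mu_0$ a centered Gaussian. The noisy positions are centered Gaussians whose variance $v$ satisfies

$$v'=-2w_1v+2(w_2+w_1\epsilon^2).$$

Their law therefore solves the mean-field equation with coefficients $(w_1,w_2+w_1\epsilon^2)$. Whenever it has full rank, uncorrected weak-form regression on this law returns exactly those coefficients. The bias of the uncorrected method at fixed $\epsilon$ is thus real, and Corollary 4.1(ii) removes it. The example also shows that the one-time laws need not determine $\epsilon$, which is why we take it as known.

## 6. Discussion

For diffusing particles, the algebraic discretization error in (2) is not forced by the data. The same histograms and the same regression give an exponentially small discretization error once the equation is used to fill in the unresolved scales. This mechanism also limits the frequencies that must be deconvolved. As a result, polynomial and even parametric rates hold under Gaussian noise for nonsmooth libraries.

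We do not claim that the exponential term or the exponent $\theta$ is optimal. For $\epsilon>0$, our choice of $r$ involves the model constant $c$, and a data-driven choice would be useful. Unknown noise levels and Coulomb kernels without cutoff remain outside the analysis. We have not studied the algorithm numerically, so its cost and accuracy at moderate $N$ remain to be assessed.

## References

[1] C. Amorino, A. Heidari, V. Pilipauskaitė, M. Podolskij. Parameter estimation of discretely observed interacting particle systems. arXiv:2208.11965.

[2] A. Azouani, E. Olson, E. S. Titi. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.* 24, 2014.

[3] H. Bessaih, E. Olson, E. S. Titi. Continuous data assimilation with stochastically noisy data. *Nonlinearity* 28, 2015.

[4] V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

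[5] F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14, 2005.

[6] E. Carlson, J. Hudson, A. Larios. Parameter recovery for the 2 dimensional Navier–Stokes equations via continuous data assimilation. *SIAM J. Sci. Comput.* 42, 2020.

[7] L. Della Maestra, M. Hoffmann. Nonparametric estimation for interacting particle systems: McKean–Vlasov models. *Probab. Theory Related Fields* 182, 2022.

[8] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.

[9] C. Foias, C. F. Mondaini, E. S. Titi. A discrete data assimilation scheme for the solutions of the two-dimensional Navier–Stokes equations and their statistics. *SIAM J. Appl. Dyn. Syst.* 15, 2016.

[10] D. Inoue, D. Kalise. Mesh-free weak-form regression for learning interaction kernels from particle trajectories. arXiv:2611.18455.

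[11] D. Lacker. On a strong form of propagation of chaos for McKean–Vlasov equations. *Electron. Commun. Probab.* 23, 2018.

[12] G. M. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.

[13] L. Lyu, X. Yu, H. Schaeffer. Multiscale nudging: from macroscopic observations to microscopic dynamics. arXiv:2606.06809.

[14] V. R. Martinez. Convergence analysis of a viscosity parameter recovery algorithm for the 2D Navier–Stokes equations. arXiv:2110.11568.

[15] V. R. Martinez, J. Murri, J. P. Whitehead. Relaxation-based schemes for on-the-fly parameter estimation in dissipative dynamical systems. arXiv:2408.14296.

[16] D. A. Messenger, D. M. Bortz. Learning mean-field equations from particle data using WSINDy. arXiv:2110.07756.

[17] D. A. Messenger, D. M. Bortz. Asymptotic consistency of the WSINDy algorithm in the limit of continuum data. arXiv:2211.16000.

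[18] B. Pachev, J. P. Whitehead, S. A. McQuarrie. Concurrent multi-parameter learning demonstrated on the Kuramoto–Sivashinsky equation. arXiv:2106.06069.

[19] H. Ruzayqat, D. M. Bortz, V. Dukić. WAIVES: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs. arXiv:2611.23951.

[20] L. A. Stefanski, R. J. Carroll. Deconvoluting kernel density estimators. *Statistics* 21, 1990.

[21] D. W. Stroock, S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[22] V. Wei, F. Lu. Learning interacting particle systems from unlabeled data. arXiv:2604.02581.
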